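# Penalty Runaway in a Primal-Dual Interior-Point Method with Exact Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior-point method of Tits, Wächter, Bakhtiari, Urban and Lawrence avoids the Wächter–Biegler failure, under suitable regularity assumptions, when its Hessian estimates are bounded. The exact Hessian, which is used to obtain quadratic convergence, grows with the penalty parameter. We ask whether the global guarantee survives its use, and show that it does not. For every choice of algorithm parameters, initial multipliers and initial penalty parameter, there is a cubic problem in two variables on which a set of starting points of positive measure leads to infeasible, nonstationary limits. The gradients of the equality constraint and of the active bounds are linearly independent throughout.

The failure occurs near boundary points where each iteration multiplies the penalty parameter by a fixed factor $M$. Near such a point, the runs along which the barrier term stays negligible have positive measure if $M>\Lambda$ and the initial penalty parameter is large, and measure zero if $M<\Lambda$. The constant $\Lambda$ is explicit and depends only on the backtracking ratio. Finally, let the step tolerance in the penalty test be a nonincreasing function of the penalty parameter. Runaway is then excluded on all bounded runs of regular problems if and only if that function tends to zero.

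## 1 Introduction

We are concerned with the smooth, possibly nonconvex, program

$$\min_{x\in\mathcal R^n} f(x)\quad\text{s.t.}\quad c_j(x)=0,\ j=1,\dots,m_{\rm e},\qquad d_j(x)\ge0,\ j=1,\dots,m_{\rm i}, \tag{$P$}$$

with $m_{\rm e}\ge1$. Following Mayne and Polak [2], the method of [1] replaces $(P)$ by

$$\min_{x\in\mathcal R^n} f_\rho(x):=f(x)+\rho v(x)\quad\text{s.t.}\quad c(x)\ge0,\ d(x)\ge0, \tag{$P_\rho$}$$

where $v:=\sum_jc_j$. It applies to $(P_\rho)$ the feasible primal-dual iteration of [3]. The parameter $\rho$ is raised when the search direction is shorter than a fixed tolerance and the multiplier estimates suggest that an infeasible KKT point of $(P_\rho)$ is near.

Two properties are established in [1]. With bounded Hessian estimates, the method is free of the false convergence discovered by Wächter and Biegler [4]. With exact Hessians, its local rate is quadratic. One would like to have both at once, and Section 5 of [1] asserts that the regularized exact Hessian is bounded whenever the iterates are. But that Hessian contains the term $\rho\nabla^2v$. The bound on the Hessians thus needs a bound on $\rho$, which was itself derived from the bound on the Hessians. Is this only a gap in the argument, or can exact second derivatives make the method fail?

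Earlier examples of false convergence do not settle the matter. In [4], the gradients of the equality constraints and of the active bounds are linearly dependent at the spurious limit. Byrd, Marazzi and Nocedal [5] analyze failures caused by singular Jacobians or Hessians, and prove that a class of feasible line-search interior methods cannot converge to nonstationary points. Leyffer's example [6] has complementarity constraints, and its penalty parameter is never increased. Laiu and Tits [7] exclude penalty runaway for convex quadratic programs, where the Hessian does not depend on the penalty parameter. To our knowledge the question has not been considered before.

This paper makes three contributions. First, we show that the exact-Hessian method can converge to an infeasible point with no singularity present. In our simplest example the constraints are a circle and two bounds, every Hessian along the run is a positive multiple of the identity, and the penalty is exact for every $\rho>0$. With the identity itself as Hessian estimate, the method solves that problem from every admissible starting point. The theorems of [1] are not contradicted; it is their boundedness hypothesis that fails.

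Second, we find the threshold for the underlying mechanism. The penalty parameter grows geometrically, while backtracking shrinks the distance to a bound by irregular factors. If the growth wins, the search direction never responds to the bound. We determine the critical growth factor exactly. In contrast with [4], the failing sets that we construct have empty interior, although they can fill an arbitrarily large fraction of a box.

Third, we characterize the nonincreasing step tolerances that make exact Hessians safe.

Section 2 recalls the algorithm. Section 3 introduces the critical factor, and Section 4 proves the threshold theorem. Examples are given in Section 5, safe tolerances in Section 6, and concluding remarks in Section 7. A counting lemma is proved in the appendix. We write $\|\cdot\|$ for the Euclidean norm, $|E|$ for the Lebesgue measure of a set $E$, and $e_1$ for the first coordinate vector. Statements of [1] are numbered as in its research report version.

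## 2 The Algorithm and Its Hessians

### 2.1 Review of [1]

Let $h=(c,d)$, with $m=m_{\rm e}+m_{\rm i}$ components, and let $w=(y,z)$ be the corresponding dual vector. Denote by $X$ the feasible set of $(P)$, and put $\tilde X=\{x:h(x)\ge0\}$ and $\tilde X_0=\{x:h(x)>0\}$. The Lagrangian of $(P_\rho)$ is $\mathcal L_\rho(x,w)=f_\rho(x)-\langle w,h(x)\rangle$.

Given $x\in\tilde X_0$, $w>0$ and a symmetric matrix $W$, let

$$S=W+\sum_{j=1}^m\frac{w^{(j)}}{h_j(x)}\nabla h_j(x)\nabla h_j(x)^{\rm T}.$$

With barrier vector $\mu w$, where $\mu\ge0$ is a scalar, and with $\zeta=w+\Delta w$, the primal-dual system of [1] is equivalent to

$$S\Delta x=-\nabla f_\rho(x)+\mu\sum_{j=1}^m\frac{w^{(j)}}{h_j(x)}\nabla h_j(x), \tag{1}$$

$$\zeta^{(j)}=\frac{w^{(j)}}{h_j(x)}\big(\mu-\langle\nabla h_j(x),\Delta x\rangle\big),\qquad j=1,\dots,m. \tag{2}$$

We allow the step tolerance to be a positive nonincreasing function $\gamma(\rho)$, and put $\gamma_1=\lim_{\rho\to\infty}\gamma(\rho)$. The method of [1] is the case $\gamma\equiv\gamma_1>0$. Our index $k$ counts primal steps only.

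**Algorithm A.**

*Parameters.* $\xi\in(0,1/2)$; $\eta,\theta\in(0,1)$; $\nu>2$; $\delta>1$; $\gamma_2,\gamma_3,w_{\max}>0$; the function $\gamma$.

*Data.* $x_0\in\tilde X_0$, $\rho_0>0$, $w_0\in(0,w_{\max}]^m$.

*Step 1: Search arc.* Choose $W_k$ so that the matrix $S_k$ formed from $(x_k,w_k,W_k)$ is positive definite. Put $\rho=\rho_k$.

i. Let $(\Delta x^0,\zeta^0)$ solve (1)–(2) with $\mu=0$.

ii. If
$$\|\Delta x^0\|\le\gamma(\rho),\qquad \min_{j\le m_{\rm e}}\zeta^{0,(j)}<\gamma_2,\qquad \min_{j\le m}\zeta^{0,(j)}\ge-\gamma_3, \tag{3}$$
multiply $\rho$ by $\delta$ and return to i, keeping $W_k$. Otherwise put $\rho_{k+1}=\rho$.

iii. Let $(\Delta x_k,\zeta_k)$ solve (1)–(2) with $\mu=\varphi\|\Delta x^0\|^\nu$. Here $\varphi$ is the largest number in $(0,1]$ for which $\langle\nabla f_\rho(x_k),\Delta x_k\rangle\le\theta\langle\nabla f_\rho(x_k),\Delta x^0\rangle$.

iv. Let $J_k=\{j:\zeta_k^{(j)}\le-h_j(x_k)\}$. If $J_k\ne\emptyset$, put $\Delta\tilde x_k=0$. Otherwise let $\Delta\tilde x_k$ be the second order correction of [1], whose form will not matter here.

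*Step 2: Arc search.* Let $x(\alpha)=x_k+\alpha\Delta x_k+\alpha^2\Delta\tilde x_k$. Take for $\alpha_k$ the largest $\alpha\in\{1,\eta,\eta^2,\dots\}$ such that $x(\alpha)\in\tilde X_0$, $h_j(x(\alpha))\ge h_j(x_k)$ for all $j\in J_k$, and
$$f_\rho(x(\alpha))\le f_\rho(x_k)+\xi\alpha\langle\nabla f_\rho(x_k),\Delta x_k\rangle.$$

*Step 3: Updates.* Put $x_{k+1}=x(\alpha_k)$. If $J_k\neq\emptyset$, put $w_{k+1}=w_0$. Otherwise put $w_{k+1}^{(j)}=\min\{\max\{\|\Delta x_k\|^2,\zeta_k^{(j)}\},w_{\max}\}$ for all $j$. Increase $k$ and return to Step 1.

The first of the following assumptions is in force throughout. The second is Assumption 3 of [1]. The third is a convenient sufficient condition for Assumptions 5 and 6 of [1].

**Assumption 1** *$X\neq\emptyset$, and $f$ and $h$ are three times continuously differentiable.*

**Assumption 2** *At every $x\in\tilde X$, (i) the gradients of the active $h_j$ are linearly independent, and (ii) if $x\notin X$, then $\nabla v(x)$ is not a nonnegative combination of these gradients.*

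**Assumption 3** *For every $\rho\ge\rho_0$, the stationary points of $(P_\rho)$, with multipliers of any sign, are isolated, and strict complementarity holds at the KKT points of $(P_\rho)$.*

**Theorem 1** ([1, Lemma 4, Theorems 6 and 8]) *Let Assumptions 1–3 hold and let $\gamma$ be constant. Suppose that $\{x_k\}$ and $\{W_k\}$ are bounded and that $S_k\succeq\sigma_1I$ for some $\sigma_1>0$. Then $\rho$ has a final value $\bar\rho$, and $\{x_k\}$ converges to a KKT point of $(P)$.*

*Suppose in addition that second order sufficiency holds at that point, that its multipliers for $(P_{\bar\rho})$ are at most $w_{\max}$, and that eventually $W_k=\nabla^2_{xx}\mathcal L_{\rho_k}(x_k,w_k)$. Then $(x_k,w_k)$ converges Q-quadratically.*

Once $\rho$ is known to have a final value, the proof uses only the tail of the run.

### 2.2 Exact Hessians

Let $H_k=\nabla^2_{xx}\mathcal L_{\rho_k}(x_k,w_k)$. We say that *exact Hessians are used* if $W_k=H_k+\vartheta_kI$ where, for some constants $\sigma_0,\sigma_1>0$,

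$$0\le\vartheta_k\le\sigma_0(1+\|H_k\|),\qquad S_k\succeq\sigma_1I,\qquad \vartheta_k=0\ \text{ whenever } H_k\succ\sigma_1I. \tag{4}$$

Our negative results rely only on the last property, which the implementation in [1, Section 5] has. The dual iterates are bounded by construction. Hence, when $\{x_k\}$ is bounded, (4) yields a constant $\sigma_2$ such that

$$\|W_k\|\le\sigma_2\rho_k\quad\text{for all }k. \tag{5}$$

## 3 Backtracking Against a Bound

For $t>0$, let $\lfloor t\rfloor_\eta$ be the largest integer power of $\eta$ that is strictly less than $t$. Thus $\eta t\le\lfloor t\rfloor_\eta<t$. If $B$ is a power of $\eta$, then $\lfloor Bt\rfloor_\eta=B\lfloor t\rfloor_\eta$, and $\lfloor t\rfloor_\eta<B$ holds exactly when $t\le B$.

A point that moves toward a bound at unit speed from distance $1$, backtracking at each step to remain strictly feasible, takes the steps $a_1,a_2,\dots$ given by

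$$b_0=1,\qquad a_j=\lfloor b_{j-1}\rfloor_\eta,\qquad b_j=b_{j-1}-a_j.$$

The $a_j$ are nonincreasing. Also $0<b_j\le(1-\eta)^j$, so that $\sum_ja_j=1$. Define $\Lambda(\eta)>1$ by

$$\log\Lambda(\eta)=\frac{\sum_{j\ge1}a_j\log(1/a_j)}{\sum_{j\ge1}(j-1)a_j}. \tag{6}$$

For $\eta=1/2$ we have $a_j=2^{-j}$ and $\Lambda=4$. For $\eta=0.8$, the value used in [1], the $a_j$ are the powers of $\eta$ with exponents $1,8,16,25,37,46,\dots$, and $\Lambda\approx12.74$.

The recursion $t\mapsto t-\lfloor t\rfloor_\eta$ computes, in essence, the expansion of $t$ in base $1/\eta$ studied by Rényi [8] and Parry [9]. The number $\Lambda$ is its typical reduction factor per step. Formula (6) and the block decomposition in the appendix are modeled on the known renewal structure of these expansions [9, 10]. A connection between a line search and digit expansions also appears, in another setting, in [11].

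In Algorithm A the speed is only approximately constant, so we need an estimate that tolerates perturbations. Call $(\alpha_0,\dots,\alpha_k)$ an *$\varepsilon$-word* if there are positive numbers $t_0,\dots,t_k$, with $t_0\le1$, such that

$$\alpha_i=\lfloor t_i\rfloor_\eta\quad(i\le k),\qquad t_{i+1}\le(1+\varepsilon)(t_i-\alpha_i)\quad(i<k). \tag{7}$$

**Lemma 2** *Let $M>1$, $M\ne\Lambda(\eta)$. There exists $s\in(-1,1)$, of the same sign as $M-\Lambda(\eta)$, such that for all sufficiently small $\varepsilon>0$*

$$\sum_{k\ge0}\ \sum_{\varepsilon\text{-words }(\alpha_0,\dots,\alpha_k)}(1+\varepsilon)^kM^{-sk}\alpha_k^{1-s}<\infty.$$

The proof is in the appendix.

## 4 Analysis of Jamming

In this section exact Hessians are used and $\gamma_1>0$.

When $\rho_k$ is large, the first direction computed in Step 1 is close to the Newton step $p$ for the unconstrained minimization of $v$. If $p$ is short, test (3) can hold far from any stationary point. Raising $\rho$ with $W_k$ fixed stretches the direction until the test fails. At the next iteration the Hessian catches up with $\rho$, and the process repeats.

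To make this precise, call $\bar x\in\tilde X$ a *trap with gain $M$* if the following conditions hold.

**(T1)** The last constraint is the inequality $h_m(x)=x^{(1)}\ge0$, and $h_m$ is the only component of $h$ that vanishes at $\bar x$.

**(T2)** $\nabla^2v(\bar x)$ is positive definite, and $p:=-\nabla^2v(\bar x)^{-1}\nabla v(\bar x)$ satisfies $p^{(1)}<0$.

**(T3)** $M\in\{\delta,\delta^2,\dots\}$ and $M/\delta<T<M$, where
$$q_j:=-\frac{w_0^{(j)}\langle\nabla h_j(\bar x),p\rangle}{h_j(\bar x)}\quad(j<m),\qquad \frac1T:=\max\Big\{\frac{\|p\|}{\gamma_1},\ \frac{\min_{j\le m_{\rm e}}q_j}{\gamma_2},\ \frac{-\min_{j<m}q_j}{\gamma_3}\Big\}.$$

**(T4)** For some $j<m$, $\ w_0^{(j)}\big(\langle\nabla h_j(\bar x),Mp\rangle-\|Mp\|^\nu\big)>h_j(\bar x)^2$.

These conditions do not involve $f$, and they persist under small $C^2$ perturbations of $h_1,\dots,h_{m-1}$. By (T1), $\bar x\notin X$. Let

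$$Q(r)=\{x:\ x^{(1)}>0,\ \|x-\bar x\|_\infty\le r\}.$$

**Lemma 3** *Let $\bar x$ be a trap with gain $M$, and let $\varepsilon\in(0,1)$. There exist $\bar r,R>0$ such that $h_1,\dots,h_{m-1}$ are positive on the closure of $Q(\bar r)$ and such that, whenever*
$$x_k\in Q(\bar r),\qquad w_k=w_0,\qquad\rho_kx_k^{(1)}\ge R, \tag{8}$$
*the following statements hold.*

*(i) $W_k=H_k\succ0$, $\rho_{k+1}=M\rho_k$, and $w_{k+1}=w_0$.*

*(ii) $\Delta x_k$ depends continuously on $x_k$, and $\|\Delta x_k-Mp\|\le\frac\varepsilon3M|p^{(1)}|$.*

*(iii) $x_{k+1}=x_k+\alpha_k\Delta x_k$ and $\alpha_k=\lfloor t_k\rfloor_\eta$, where $t_k:=x_k^{(1)}/|\Delta x_k^{(1)}|<1$.*

*(iv) If $x_k$ and $x_k'$ satisfy (8) with the same $\rho_k$ and yield the same $\alpha_k$, then*
$$\|x_k-x_k'\|\le(1+\varepsilon)^{1/n}\|x_{k+1}-x_{k+1}'\|.$$

*Proof:* Write $x=x_k$, $\pi=1/\rho_k$ and $\omega=w_0^{(m)}/(\rho_kx^{(1)})$. Under (8), $\pi\le\bar r/R$ and $\omega\le w_0^{(m)}/R$. Thus $(x,\pi,\omega)$ is arbitrarily close to $(\bar x,0,0)$ when $\bar r$ is small and $R$ is large. All limits below are taken in this sense.

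Let $\rho=L\rho_k$ with $L\in\{1,\delta,\dots,M\}$. Since $\pi H_k\to\nabla^2v(\bar x)\succ0$ and $\pi\to0$, (4) gives $W_k=H_k$. Multiplying (1) by $\pi$ yields

$$\big[\nabla^2v(x)+\pi G(x)+\omega e_1e_1^{\rm T}\big]\Delta x=-L\nabla v(x)-\pi\nabla f(x)+\mu\big[\omega e_1+\pi g(x)\big], \tag{9}$$

where

$$G=\nabla^2f+\sum_{j<m}w_0^{(j)}\Big(\frac{\nabla h_j\nabla h_j^{\rm T}}{h_j}-\nabla^2h_j\Big),\qquad g=\sum_{j<m}\frac{w_0^{(j)}}{h_j}\nabla h_j.$$

The coefficients of (9) are bounded and Lipschitz near $\bar x$, and its matrix is uniformly positive definite. Hence, for $\mu=0$, its solution tends to $Lp$ and is Lipschitz in $(x,\omega)$, uniformly in $\pi$. The same then holds for $\mu=\|\Delta x^0\|^\nu$.

By (2), $\zeta^{0,(j)}\to Lq_j$ for $j<m$, while $\zeta^{0,(m)}>0$. Also $\gamma(\rho)\to\gamma_1$. By (T3), test (3) therefore holds for $L\le M/\delta$ and fails for $L=M$. So $\rho_{k+1}=M\rho_k$.

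With $\varphi=1$, the two sides of the inequality in Step 1iii, divided by $\rho_{k+1}$, tend to $M\langle\nabla v(\bar x),p\rangle<0$ and to $\theta$ times this number. Thus $\varphi=1$, and (ii) follows. By (2) and (T4), $J_k\ne\emptyset$. Hence $\Delta\tilde x_k=0$ and $w_{k+1}=w_0$, which completes (i).

We turn to the arc search. The bound $h_m>0$ holds exactly for $\alpha<t_k$. We claim that all other requirements of Step 2 hold for $\alpha\le\bar\alpha$, with $\bar\alpha>0$ independent of $x$ and $\rho_k$. This is clear for the positivity of $h_j$, $j<m$. For the Armijo condition, note that $f/\rho_{k+1}+v$ has a uniformly bounded Hessian near $\bar x$, and that its derivative along $\Delta x_k$ is negative and bounded away from zero. Finally, $m\notin J_k$ because $\zeta_k^{(m)}>0$. For $j\in J_k$, (2) gives $\langle\nabla h_j(x),\Delta x_k\rangle\ge h_j(x)^2/w_0^{(j)}$, which is bounded away from zero. This proves the claim. Since $t_k=O(\bar r)$, (iii) follows.

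For (iv), observe that $|\omega-\omega'|\le w_0^{(m)}\|x-x'\|/(Rx^{(1)})$ and that $\alpha_k=O(x^{(1)})$. The Lipschitz property then gives

$$\alpha_k\|\Delta x_k-\Delta x_k'\|\le C(\bar r+1/R)\|x-x'\|,$$

with $C$ independent of $\bar r$ and $R$. It suffices to make $C(\bar r+1/R)\le1-(1+\varepsilon)^{-1/n}$. △

The last condition in (8) says that the barrier term of the bound is negligible against the Hessian. The next theorem determines when this can last forever.

**Theorem 4** *Let exact Hessians be used, let $\gamma_1>0$, and let $\bar x$ be a trap with gain $M\ne\Lambda(\eta)$. There exist $r_0,R>0$ such that, for all $r\in(0,r_0]$ and $\rho_0>0$, the set*
$$F=\{x_0\in Q(r):\ \rho_kx_k^{(1)}\ge R\ \text{ for all }k\}$$
*has the following properties.*

*(a) If $x_0\in F$, then $\rho_k=M^k\rho_0$ and $W_k=H_k\succ0$ for all $k$. Moreover, $\{x_k\}$ converges to a point within distance $O(r)$ of $\bar x$ at which every equality constraint is violated.*

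*(b) If $M>\Lambda(\eta)$, then $|Q(r)\setminus F|\le C(\rho_0r)^{-s}|Q(r)|$, with $C,s>0$ independent of $r$ and $\rho_0$.*

*(c) If $M<\Lambda(\eta)$, then $|F|=0$.*

*(d) $F$ has empty interior.*

*Proof:* Take $s$ and $\varepsilon<1$ from Lemma 2, with $(1+\varepsilon)(1-\eta)<1$. Then take $\bar r$ and $R$ from Lemma 3. Below, $C$ denotes various constants independent of $k$, $r$ and $\rho_0$. Let $E_k$ be the set of $x_0\in Q(r)$ for which $\rho_ix_i^{(1)}\ge R$ for $i=0,\dots,k$. These are Borel sets, and $F=\bigcap_kE_k$.

Every step covered by Lemma 3 satisfies

$$\|x_{i+1}-x_i\|\le C_1\big(x_i^{(1)}-x_{i+1}^{(1)}\big),\qquad 0<x_{i+1}^{(1)}\le(1-\eta)x_i^{(1)}, \tag{10}$$

for a fixed $C_1$. Put $r_0=\bar r/(1+C_1)$. Sum the first inequality and argue by induction. For $x_0\in E_k$, it follows that $x_0,\dots,x_{k+1}$ lie in $Q((1+C_1)r)$ and that Lemma 3 applies at iterations $0,\dots,k$. In particular, for $x_0\in F$ the path has finite length, and (a) follows.

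We next estimate the measure of the starting points that produce given step sizes. For $x_0\in E_k$ and $i<k$, Lemma 3(ii)–(iii) give

$$t_{i+1}=(t_i-\alpha_i)\frac{|\Delta x_i^{(1)}|}{|\Delta x_{i+1}^{(1)}|}\le(1+\varepsilon)(t_i-\alpha_i).$$

There is a power $B\le Cr$ of $\eta$ such that $t_0\le B$ on $E_0$. Let $\mathcal A_k$ be the set of sequences $\boldsymbol\alpha=(\alpha_0,\dots,\alpha_k)$ produced by points of $E_k$. Each $\boldsymbol\alpha/B$ is an $\varepsilon$-word, so Lemma 2 yields

$$\sum_{k\ge0}\sum_{\boldsymbol\alpha\in\mathcal A_k}(1+\varepsilon)^kM^{-sk}\alpha_k^{1-s}\le Cr^{1-s}. \tag{11}$$

Let $E(\boldsymbol\alpha)$ be the subset of $E_k$ that produces $\boldsymbol\alpha$. By Lemma 3(iv), the map $x_0\mapsto x_{k+1}$ is injective on $E(\boldsymbol\alpha)$, and its inverse has Lipschitz constant at most $(1+\varepsilon)^{(k+1)/n}$. The inverse therefore multiplies measure by at most $(1+\varepsilon)^{k+1}$. The image lies in $Q((1+C_1)r)$, and on it $x_{k+1}^{(1)}<x_k^{(1)}\le C\alpha_k$. Consequently, for every $\beta\in(0,\infty]$,

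$$\big|\{x_0\in E(\boldsymbol\alpha):x_{k+1}^{(1)}<\beta\}\big|\le Cr^{n-1}(1+\varepsilon)^k\min\{\alpha_k,\beta\}. \tag{12}$$

Suppose $M>\Lambda(\eta)$, so that $0<s<1$. Apply (12) with $\beta=R/(M^{k+1}\rho_0)$, and use $\min\{\alpha_k,\beta\}\le\alpha_k^{1-s}\beta^s$. In view of (11),

$$\sum_{k\ge0}|E_k\setminus E_{k+1}|\le Cr^{n-1}\rho_0^{-s}r^{1-s}=C(\rho_0r)^{-s}r^n.$$

The set $Q(r)\setminus E_0$ has measure at most $(2r)^{n-1}\min\{r,R/\rho_0\}$, which obeys the same bound. This proves (b).

Suppose $M<\Lambda(\eta)$, so that $s<0$. For $\boldsymbol\alpha\in\mathcal A_k$ we have $R\le\rho_kx_k^{(1)}\le C\rho_0M^k\alpha_k$, and hence $1\le C(\rho_0M^k\alpha_k)^{-s}$. By (12) with $\beta=\infty$,

$$|E_k|\le Cr^{n-1}\rho_0^{-s}\sum_{\boldsymbol\alpha\in\mathcal A_k}(1+\varepsilon)^kM^{-sk}\alpha_k^{1-s}.$$

The right-hand side tends to zero by (11). This proves (c).

Finally, suppose that $F$ contains an open ball. If every $\alpha_k$ were constant on the ball, then (10) and (12) would bound its measure by a multiple of $(1+\varepsilon)^k(1-\eta)^k$, which tends to zero. So there is a first $k$ for which $\alpha_k$ is not constant. The function $t_k$ is then continuous on the ball, while $\lfloor t_k\rfloor_\eta$ is not constant. Thus $t_k$ takes values that exceed some power of $\eta$ by arbitrarily little. At such points $x_{k+1}^{(1)}=(t_k-\alpha_k)|\Delta x_k^{(1)}|$ is arbitrarily small, contradicting the definition of $F$. This proves (d). △

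**Remark 1** *Recomputing the Hessian after each increase of $\rho$ in Step 1ii does not help. Under (8), system (9) then always has $L=1$, so test (3) always holds. That variant never leaves Step 1, and this happens on an open set of starting points.*

## 5 Examples

Our examples have $n=2$, one equality constraint, and two bounds $0\le x^{(1)}\le A\ell$, with $A,\ell>0$. We order the constraints as $h=(c,\ A\ell-x^{(1)},\ x^{(1)})$. In all cases

$$\frac{\partial c}{\partial x^{(2)}}\ne0\quad\text{on }\tilde X. \tag{13}$$

Thus $\nabla c$ and the gradients of the active bounds are linearly independent on all of $\tilde X$. This is the strong regularity condition of [2], and it implies Assumption 2. Moreover, at every point of $\tilde X\setminus X$, one of the two directions parallel to the bounds decreases $|c|$ to first order. No such point is stationary for the constraint violation.

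**Example 1.** Let $\ell=0.01$, $A=1$, and

$$f(x)=x^{(1)},\qquad c(x)=(x^{(1)}+\ell)^2+(x^{(2)})^2-5\ell^2.$$

On $\tilde X$ we have $|x^{(2)}|\ge\ell$, so (13) holds. Use the values $\eta=0.8$, $\delta=2$, $\nu=3$ and $\gamma_1=\gamma_2=\gamma_3=1$ from [1, Section 5], and take $w_0=(0.01,\,0.1,\,0.1)$.

At $\bar x=(0,3\ell)$ we find $p=-(\ell,3\ell)$, $q_1=0.04$ and $q_2=-0.1$. Hence $T=10$ and $M=16$. Condition (T4) holds with $j=2$, because $\|Mp\|^3<0.13$ and $0.1\,(0.16-0.13)>\ell^2$.

Since $16>\Lambda(0.8)$, Theorem 4(b) applies. For small fixed $r$, the fraction of $Q(r)$ from which the method converges to an infeasible point tends to one as $\rho_0\to\infty$. With $w_0^{(2)}=0.2$ instead, $\bar x$ is a trap with gain $8$, and Theorem 4(c) applies.

**Example 2.** Let the parameters, with $\gamma_1>0$, and the vector $w_0$ be arbitrary. With $u_i=x^{(i)}/\ell$ and $\Gamma\ge1$, put

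$$\chi(x)=u_1+\tfrac12u_1^2+u_2+\tfrac13u_2^3,\qquad f(x)=x^{(1)},\qquad c(x)=\chi(x)+\Gamma.$$

Then $X\ne\emptyset$ and (13) holds. At $\bar x=(0,\ell)$,

$$p=-(\ell,\ell),\qquad q_1=\frac{3w_0^{(1)}}{\Gamma+4/3},\qquad q_2=-\frac{w_0^{(2)}}A.$$

Choose a power $M>\Lambda(\eta)$ of $\delta$, and choose $A$ so that $M/\delta<\gamma_3A/w_0^{(2)}<M$. For small $\ell$ and large $\Gamma$ we then have $T=\gamma_3A/w_0^{(2)}$. Condition (T4) with $j=2$ reads

$$w_0^{(2)}\big(M\ell-(\sqrt2M\ell)^\nu\big)>A^2\ell^2,$$

and it holds for small $\ell$. So $\bar x$ is a trap with gain $M$.

**Remark 2** *Both problems are easy. By (13), a stationary point of $(P_\rho)$ has $y=\rho$, hence $c=0$, and one of the bounds is active there. So the penalty is exact for every $\rho>0$, and Assumption 3 holds. Since $f\ge0$ on $\tilde X$, the quantity $f(x_k)/\rho_k+c(x_k)$ is nonincreasing, and every run is bounded. By Theorem 1, the method of [1] with $W_k=I$ solves both problems from every $x_0\in\tilde X_0$.*

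A rescaling removes the need for a large $\rho_0$.

**Theorem 5** *Let exact Hessians be used. Fix any parameters with $\gamma_1>0$, any $w_0$ and $\rho_0$, and any $\epsilon\in(0,1)$. There exist a problem in two variables and a rectangle $Q\subset\tilde X_0$ with the following properties. The problem has polynomial data of degree at most three, one equality constraint and two bounds, and it satisfies Assumption 1 and (13). From all $x_0\in Q$ outside a set of measure at most $\epsilon|Q|$, $\rho_k\to\infty$ and $\{x_k\}$ converges to an infeasible point that is not stationary for the constraint violation.*

*Proof:* Take $\chi$, $\bar x$, $M$, $A$ and $\ell$ as in Example 2, write $y_0=w_0^{(1)}$, and set

$$f(x)=x^{(1)}+\Gamma y_0\big(\chi(x)-\langle\nabla\chi(\bar x),x\rangle\big),\qquad c(x)=\Gamma\big(\chi(x)+\Gamma\big).$$

When $w_k=w_0$, we have $H_k=\Gamma\rho_k\nabla^2\chi(x_k)$. We check that Lemma 3 holds with $\Gamma\rho_k$ in place of $\rho_k$ in (8), and with $\bar r$ and $R$ independent of $\Gamma$ for large $\Gamma$.

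Put $\pi=1/(\Gamma\rho_k)$ and $\omega=\pi w_0^{(3)}/x^{(1)}$. Multiplying (1) by $\pi$ gives (9) with $v$ replaced by $\chi$, with

$$G=\frac{y_0\nabla\chi\nabla\chi^{\rm T}}{1+\chi/\Gamma}+\frac{w_0^{(2)}}{h_2}e_1e_1^{\rm T},\qquad g=\frac{y_0\nabla\chi}{\chi+\Gamma}-\frac{w_0^{(2)}}{h_2}e_1,$$

and with

$$\pi\nabla f(x)=\pi e_1+\frac{y_0}{\rho_k}\big(\nabla\chi(x)-\nabla\chi(\bar x)\big).$$

Near $\bar x$ these functions are bounded and Lipschitz, uniformly in $\Gamma\ge1$ and $\rho_k\ge\rho_0$. The last one is $O(\pi+\|x-\bar x\|)$. So the solutions of (9) have the same limits and Lipschitz properties as before, uniformly in $\Gamma$.

The multiplier estimate for $c$ is $O(1/\Gamma)$. For large $\Gamma$ it therefore passes test (3) and does not contribute to $J_k$. The estimates for the bounds are as before. In particular, the test first fails at $L=M$, through its third inequality. Finally, $\pi f_{M\rho_k}$ has a uniformly bounded Hessian near $\bar x$, and its gradient tends to $M\nabla\chi(\bar x)$. The arguments for Step 1iii and Step 2 are thus unchanged.

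The proof of Theorem 4 uses the algorithm only through Lemma 3. It now gives $|Q(r)\setminus F|\le C(\Gamma\rho_0r)^{-s}|Q(r)|$, with $C$ and $r_0$ independent of $\Gamma$. Take $Q=Q(r_0)$ and $\Gamma$ large. △

**Remark 3** *When $J_k\ne\emptyset$, the code of [1] does not reset the multipliers. It projects each $\zeta_k^{(j)}$ onto an interval $[w_{\min},w_{\max}]$. Example 2 and Theorem 5 cover this variant when $w_0=(w_{\min},w_{\min},w_{\max})$. Indeed, in the iterations considered above, $\zeta_k^{(1)}<w_{\min}$ for large $\Gamma$, $\zeta_k^{(2)}<0$, and $\zeta_k^{(3)}\ge w_{\max}/t_k>w_{\max}$. So again $w_{k+1}=w_0$.*

## 6 Safe Tolerances

We now show that a small enough limiting tolerance prevents runaway. For a nonempty compact set $\Omega\subset\tilde X$, define

$$\varsigma(\Omega)=\inf\Big\{\Big\|\nabla v(x)-\sum_{j=1}^m\lambda_j\nabla h_j(x)\Big\|:\ x\in\Omega,\ \lambda\ge0,\ \langle\lambda,h(x)\rangle=0,\ \min_{j\le m_{\rm e}}\lambda_j=0\Big\}.$$

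The next proof is a quantitative form of that of [1, Lemma 4].

**Proposition 6** *Under Assumptions 1 and 2, $\varsigma(\Omega)>0$. If the iterates lie in $\Omega$, (5) holds, and $\sigma_2\gamma_1<\varsigma(\Omega)$, then $\rho$ is increased only finitely many times.*

*Proof:* Suppose that $\varsigma(\Omega)=0$, and take a minimizing sequence along which $x\to x^*$. Eventually $\lambda$ is supported on the constraints active at $x^*$. By Assumption 2(i), $\lambda$ converges to some $\lambda^*\ge0$ with $\nabla v(x^*)=\sum_j\lambda_j^*\nabla h_j(x^*)$. Assumption 2(ii) then forces $x^*\in X$. All the $c_j$ are thus active, and linear independence gives $\lambda_j^*=1$ for every $j\le m_{\rm e}$. This contradicts $\min_{j\le m_{\rm e}}\lambda_j^*=0$.

Now suppose that test (3) holds infinitely often, possibly within a single iteration. On each such occasion, (1)–(2) give

$$\frac{W_k\Delta x^0}\rho+\frac{\nabla f(x_k)}\rho+\nabla v(x_k)=\sum_{j=1}^m\frac{\zeta^{0,(j)}}\rho\nabla h_j(x_k). \tag{14}$$

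Since $\rho\ge\rho_k$, the first term has norm at most $\sigma_2\gamma(\rho)$. Pass to a subsequence of these occasions along which $x_k\to x^*$ and the first term tends to a vector $u$. As $\rho\to\infty$, we have $\|u\|\le\sigma_2\gamma_1$.

If $h_j(x^*)>0$, then $\zeta^{0,(j)}$ is bounded, by (2), so $\zeta^{0,(j)}/\rho\to0$. By (14) and Assumption 2(i), the remaining components of $\zeta^0/\rho$ converge as well. Call the limit vector $\lambda^*$. The last two inequalities of (3) give $\lambda^*\ge0$ and $\min_{j\le m_{\rm e}}\lambda_j^*=0$. Passing to the limit in (14) yields $\varsigma(\Omega)\le\|u\|\le\sigma_2\gamma_1$, a contradiction. △

**Theorem 7** *Let exact Hessians be used, with $\gamma$ positive and nonincreasing. Fix the other parameters, $w_0$ and $\rho_0$ arbitrarily. The following statements are equivalent.*

*(i) $\gamma(\rho)\to0$ as $\rho\to\infty$.*

*(ii) On every problem satisfying Assumptions 1 and 2, every run with bounded primal iterates increases $\rho$ only finitely many times.*

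*If (i) and Assumptions 1–3 hold, every such run converges to a KKT point of $(P)$. The primal-dual rate is Q-quadratic under the additional conditions of Theorem 1.*

*Proof:* If (i) holds, then $\gamma_1=0$, and (ii) follows from (5) and Proposition 6. If (i) fails, then $\gamma_1>0$, and Theorem 5 shows that (ii) fails.

Under (i), let $\bar\rho$ be the final value of $\rho$ in a bounded run. By (5), $\{W_k\}$ is bounded. The tail of the run follows the method of [1] with the constant tolerance $\gamma(\bar\rho)>0$. The conclusions of Theorem 1 therefore apply. △

For instance, it suffices to divide the tolerance by $\delta$ whenever $\rho$ is multiplied by $\delta$. Tightening tolerances as the penalty grows is a familiar device, and it is offered as an option in [7, Section 6.1]. Theorem 7 shows that for test (3), with exact Hessians, it is necessary.

## 7 Concluding Remarks

With exact Hessians, a short search direction does not indicate proximity to a stationary point of the penalized problem, however large the penalty parameter is. We have shown that a fixed step tolerance can therefore cause convergence to regular, infeasible, nonstationary points. We have also identified the threshold $\Lambda(\eta)$ for this mechanism and characterized the nonincreasing tolerances that prevent runaway.

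Some limits of the analysis should be noted. The case $M=\Lambda(\eta)$ is not treated. Theorem 4(c) says that, below the threshold, the barrier term ceases to be negligible along almost every run. It does not say that those runs go on to solve the problem. Finally, $w_0$ and $\rho_0$ are fixed independently of $x_0$, so the least squares initialization of [1, Section 5] is not covered. We make no claim about how often the failure occurs in practice.

## 8 Appendix

We prove Lemma 2. Let

$$\Phi(s)=\sum_{j\ge1}M^{-s(j-1)}a_j^{1-s}.$$

For complex $s$ with $|s|<1$, the $j$th term has modulus at most $\big[M^{|s|}(1-\eta)^{1-|s|}\big]^{j-1}$. So $\Phi$ is analytic near $0$. We have $\Phi(0)=1$ and, by (6),

$$\Phi'(0)=\big(\log\Lambda(\eta)-\log M\big)\sum_{j\ge1}(j-1)a_j.$$

Fix a small real $s$, of the same sign as $M-\Lambda(\eta)$, with $\Phi(s)<1$.

*Blocks.* A block is a finite sequence of steps together with a factor, which is a power of $\eta$. A block with $l$ steps and factor $\beta$ has weight

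$$\psi(l,\beta)=(1+\varepsilon)^lM^{-sl}\beta^{1-s}.$$

Note that $\psi(l+l',\beta\beta')=\psi(l,\beta)\psi(l',\beta')$. Given an integer $N\ge1$ and a power $\beta_*$ of $\eta$, we use the following $2N+1$ blocks.

| Type | Steps | Factor |
|---|---|---|
| regular, $1\le j\le N$ | $a_1,\dots,a_{j-1}$ | $a_j$ |
| overflow, $1\le j\le N$ | $a_1,\dots,a_{j-1},\,a_j/\eta$ | $\beta_*$ |
| long | $a_1,\dots,a_N$ | $a_{N+1}/\eta^2$ |

At $\varepsilon=0$ their total weight is at most

$$\Phi(s)+\eta^{-2(1-s)}M^{-sN}a_{N+1}^{1-s}+\beta_*^{1-s}\sum_{j=1}^NM^{-sj}.$$

The middle term is a fixed multiple of the $(N+1)$st term of $\Phi(s)$, so it tends to zero as $N\to\infty$. Choose $N$, and then $\beta_*$, so that the displayed sum is less than $1$. For all sufficiently small $\varepsilon>0$, the total weight $\Theta$ is still less than $1$, and $\varepsilon':=(1+\varepsilon)^N-1$ satisfies

$$\varepsilon'\le(\eta^{-2}-\eta^{-1})a_{N+1},\qquad(1+\varepsilon)\varepsilon'\le\beta_*. \tag{15}$$

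*Parsing.* Extend a given $\varepsilon$-word to an infinite sequence satisfying (7), by putting $t_{i+1}=t_i-\alpha_i$ for $i\ge k$. Suppose that $t_i\le B$ at some index $i$, where $B$ is a power of $\eta$. Initially $i=0$ and $B=1$.

Let $1\le j\le N+1$, and suppose that the $j-1$ steps starting at index $i$ are $Ba_1,\dots,Ba_{j-1}$. Induction on $j$, using (7) and $b_j\le1$, gives

$$t_{i+j-1}\le B\big(b_{j-1}+(1+\varepsilon)^{j-1}-1\big).$$

Since $b_{j-1}\le a_j/\eta$ and $a_{N+1}\le a_j$, (15) then yields

$$t_{i+j-1}\le B(a_j/\eta+\varepsilon')\le Ba_j/\eta^2. \tag{16}$$

The next step $\alpha_{i+j-1}$ is therefore at most $Ba_j/\eta$. For $j\le N$ there are three cases.

1. The step is less than $Ba_j$. Then $t_{i+j-1}\le Ba_j$, and we close the $j$th regular block before this step.
2. The step equals $Ba_j/\eta$. Then (7), (15) and (16) give $t_{i+j}\le(1+\varepsilon)\varepsilon'B\le\beta_*B$, and we close the $j$th overflow block after this step.
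3. The step equals $Ba_j$. Then we proceed to $j+1$.

If $j=N+1$ is reached, we close the long block and use (16). In every case, the steps consumed are $B$ times those of the block, and the next value of $t$ is at most $B$ times its factor. We replace $B$ by that product and repeat.

The only block without steps has factor $a_1=\eta$. It cannot be repeated indefinitely, because $t_i>0$. Hence every step belongs to some block.

*Summation.* The word $(\alpha_0,\dots,\alpha_k)$ is determined by three items: the list of blocks that precede the one containing $\alpha_k$, that block itself, and the position of $\alpha_k$ in it. There are at most $(2N+1)N$ choices for the last two items.

Suppose the listed blocks have $l$ steps in total and the product of their factors is $B$. Then $(k-l,\alpha_k/B)$ belongs to a fixed finite set. So $\psi(k,\alpha_k)\le C\psi(l,B)$ for a constant $C$, and $\psi(l,B)$ is the product of the weights of the listed blocks. Summing over all lists gives

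$$\sum_{k\ge0}\ \sum_{\varepsilon\text{-words}}\psi(k,\alpha_k)\le C(2N+1)N\sum_{i\ge0}\Theta^i<\infty.\qquad\triangle$$
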